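\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand*{\prob}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand*{\Lp}[2][p]{\bigl\| #2 \bigr\|_{L^{#1}}}

\title{Sub-Gaussian Concentration for Fast JL Embeddings of Infinite Sets at Nearly Square-Root Cost per Nonzero Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Boahen, Boedihardjo, Chiclana and Iwen constructed a random $k\times d$ matrix $A$ that can be applied in time $\Oh(d\log k)$ and distorts the norm of a unit vector by more than $t$ with probability $\Oh(\exp\{-ck^{2/3}t^{4/3}\})$, for every $t>0$. We improve both the tail and the running time guarantee. Our matrix has the Gaussian tail $2\exp\{-ckt^2\}$ for every $t>0$, so it embeds arbitrary sets in the dimension given by Gordon's theorem. It can be applied in time $\Oh(d\log k)$ whenever $k\le d/\log^{14}d$. The same matrix can also be applied to a sparse vector with $k^{1/2+\eta}$ operations per nonzero entry, for any fixed $\eta>0$, up to powers of $\log d$ and an additive term polynomial in $k$ and $\log d$. Sparsity of the matrix cannot give such a saving. We use instead columns that are rank-one matrices, chosen so that their linear combinations can be computed either by a Walsh-Hadamard transform or by fast matrix multiplication.
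\end{abstract}

\section{Introduction}

A matrix $\Phi\in\R^{k\times d}$ is an \textbf{$\varepsilon$-JL embedding} of $T\subset\R^d$ if it multiplies each distance between points of $T$ by a factor in $[1-\varepsilon,1+\varepsilon]$. Johnson and Lindenstrauss \cite{JL} showed that $k=\Oh(\varepsilon^{-2}\log|T|)$ rows suffice for a finite set. For an infinite set, let $S$ consist of the normalized differences of points of $T$, and let $w(S)=\E\sup_{x\in S}\langle g,x\rangle$ be its Gaussian width, where $g$ is a standard Gaussian vector. By Gordon's theorem \cite{Gordon}, a Gaussian matrix needs only $\Oh(\varepsilon^{-2}w(S)^2)$ rows. Applying that matrix to $x$ takes about $k\|x\|_0$ operations, where $\|x\|_0$ is the number of nonzero entries. Two lines of work seek to lower this cost.

The first uses fast orthogonal transforms. For $k\le d^{1/2-\delta}$, Ailon and Liberty \cite{AL} gave a matrix $A$ with running time $\Oh(d\log k)$ such that
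\begin{equation}\label{eq:AL}
\prob{|\|Ax\|_2-1|>t}\le C\exp\{-ckt^2\}
\end{equation}
for unit vectors $x$ and $0<t<1$. Chaining over an infinite set also requires large values of $t$. Boahen, Boedihardjo, Chiclana and Iwen \cite{BBCI} asked whether \eqref{eq:AL} extends to all $t>0$. They proved such an extension for $k=\Oh(\sqrt d)$, with $kt^2$ weakened to $k^{2/3}t^{4/3}$. The resulting embedding dimension does not involve $d$, unlike that of \cite{ORS}, but it is of order $\varepsilon^{-4}$ and depends on an entropy sum that can greatly exceed $w(S)$. Sun and Xu \cite{SX} later used three randomized Hadamard transforms to reach $k=\Oh(\varepsilon^{-2}w(S)^2\log^4(e+w(S)/\varepsilon))$ with constant probability. In restricted parameter ranges, the optimal dimension is attained for finite sets in \cite{JPSSS} and for several structured cones in \cite{Chiclana}. All these algorithms take time at least $d$, however sparse the input is.

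The second line uses sparse matrices. Those of Kane and Nelson \cite{KN} satisfy \eqref{eq:AL} at one prescribed $t<1$, at a cost of order $kt$ per nonzero input entry. For constant $t$ this is no better than a dense matrix, and the loss is unavoidable. Indeed, \eqref{eq:AL} at a small constant $t$ gives the restricted isometry property (RIP) with the optimal number of rows. Nelson and Nguyen \cite{NN} showed that such matrices have columns with $\Omega(k)$ nonzero entries, unless $k$ is within polylogarithmic factors of $d$. Whether some other kind of linear embedding can exploit sparse inputs is the subject of \cite{Problem46}.

Our main result proves \eqref{eq:AL} for all $t>0$, for a matrix that is fast on dense inputs and on sparse ones. Throughout, $\log$ is to base $2$ and
\[\kappa=k\log^4d.\]

\begin{theorem}\label{thm:main}
For all $2\le k\le d$ there is a random $k\times d$ matrix $A$ with the following properties.
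\begin{enumerate}[(i)]
\item For every unit vector $x\in\R^d$ and every $t>0$,
\[\prob{|\|Ax\|_2-1|>t}\le 2\exp\{-ckt^2\},\]
where $c>0$ is a universal constant.
\item $Ax$ can be computed in time $\Oh(d\log k+k\log^{15}k)$.
\item For every $\eta>0$, $Ax$ can be computed from the list of nonzero entries of $x$ in time
\[C_\eta\bigl(\kappa^{1/2+\eta}\|x\|_0+\kappa^{C_\eta}\bigr),\]
where $C_\eta$ depends only on $\eta$.
\end{enumerate}
\end{theorem}

The time in (ii) is $\Oh(d\log k)$ when $k=\Oh(d/\log^{14}d)$, so (i) and (ii) strengthen the main theorem of \cite{BBCI} in both its exponent and its range. Part (iii) is the principal novelty. We know of no earlier linear map that satisfies \eqref{eq:AL}, even at a single small constant $t$, and was shown to need only $k^{1-\Omega(1)}\log^{\Oh(1)}d$ operations per nonzero entry plus an overhead polynomial in $k$ and $\log d$.

The overhead can be made small at a somewhat higher cost per entry. Let $\omega$ be the exponent of matrix multiplication.

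\begin{theorem}\label{thm:sparse}
For all $2\le k\le d$ there is a random $k\times d$ matrix $A$ satisfying (i) and (iii) such that $Ax$ can be computed in time $\Oh(d\log\kappa+\kappa^5)$, and also, for every $\eta>0$, in time
\[C_\eta\bigl(\kappa^{(\omega-1)/2+\eta}\|x\|_0+\kappa^{\omega/2+\eta}\bigr).\]
\end{theorem}

Since $\omega<2.372$ \cite{ADVXXZ}, the last bound is $\Oh(\kappa^{0.69}\|x\|_0+\kappa^{1.19})$. The bound $\omega\le9/4$ of the preprint \cite{OpenAI} lowers these exponents to $5/8+\eta$ and $9/8+\eta$.

The matrix in Theorem~\ref{thm:sparse} has the form $A=FZD\Sigma$. Here $\Sigma$ is a signed permutation, $D$ is a diagonal matrix of signs, and $F$ is a fast map from dimension $n^2=\Oh(\kappa)$ to dimension $k$. The central factor $Z$ is an RIP matrix whose columns are $n\times n$ matrices of rank one. A combination of $s$ columns is therefore the product of an $n\times s$ matrix and an $s\times n$ matrix. The two factors of each column are Gaussian images of a Walsh character, so a combination of all $d$ columns can also be recovered from a few Walsh coefficients. A short conditioning argument, Lemma~\ref{lem:upgrade}, then extends concentration from bounded $t$ to all $t$ without any loss depending on $d$.

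Property (i) yields Gordon's embedding dimension, up to a constant factor, for every set.

\begin{theorem}\label{thm:sets}
Let $A$ be the matrix of Theorem~\ref{thm:main} or Theorem~\ref{thm:sparse}, let $S$ be a nonempty set of unit vectors in $\R^d$, and let $\varepsilon,\delta\in(0,1)$. There is a universal constant $C$ such that, if
\[k\ge C\varepsilon^{-2}\bigl(w(S)^2+\ln(2/\delta)\bigr),\]
then $\sup_{x\in S}|\|Ax\|_2-1|\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

This removes the losses in the bounds of \cite{BBCI} and \cite{SX}, although our matrices are more elaborate than theirs. As an example, let $S$ be the set of $s$-sparse unit vectors and fix $\varepsilon$. We obtain RIP matrices with the optimal $\Oh(s\log(ed/s))$ rows that encode an $s$-sparse vector in time $s^{1.69}\log^{\Oh(1)}d$, whereas adding up the columns takes time at least of order $s^2$.

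The RIP for independent rank-one columns, that is, for Khatri-Rao products, was studied by Khanna and Murthy \cite{KM} and, with the order nearly proportional to $n^2$, by Fengler and Jung \cite{FJ}. Our columns are dependent, and we give a direct proof. Bamberger and Krahmer \cite{BK} used fast matrix multiplication to embed many vectors at once, while we use it for a single vector. Composing a fast RIP matrix with a second embedding is also discussed there. The construction of $F$ builds on the iterated Hadamard transforms of \cite{AL,AR} and the signed permutations of \cite{Chiclana}.

The results have some limitations. Time means arithmetic operations and accesses to a stored description of $A$, which for (iii) includes a table of $\Oh(d\sqrt\kappa)$ numbers. Some fixed factors are chosen by the probabilistic method, and we condition on events of probability at least $1-e^{-k}$ that we do not know how to test quickly. We also do not know whether the exponent $1/2$ in (iii) can be lowered.

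\section{Preliminaries}

\subsection{Definitions}

The letters $C,c$ denote positive universal constants whose values may change. We write $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms, $M_S$ for the submatrix with columns in $S$, and $M_{S,T}$ for the one with rows in $S$ and columns in $T$. The restricted isometry constants of $Z$ are
\[\delta_s(Z)=\max_{|S|\le s}\|Z_S^TZ_S-I\|.\]
For $m$ a power of two, $H$ is the $m\times m$ orthogonal Walsh-Hadamard matrix, with entries $m^{-1/2}(-1)^{\langle i,j\rangle}$ indexed by binary vectors. The letter $D$ denotes a diagonal matrix of independent uniform signs, and $\Sigma$ a uniformly random signed permutation matrix. Subscripts indicate independent copies.

The moment order $p$ is always a positive integer. The sub-Gaussian norm $\|X\|_{\Psi_2}=\inf\{\lambda>0:\E e^{X^2/\lambda^2}\le2\}$ is equivalent, up to universal factors, to $\sup_p\|X\|_{L^p}/\sqrt p$, and to the least $K$ such that $\prob{|X|>t}\le2e^{-t^2/K^2}$ for all $t>0$. A random vector $z$ is \emph{$K$-sub-Gaussian} if $\|\langle z,u\rangle\|_{\Psi_2}\le K\|u\|_2$ for all $u$. We call a random $k\times d$ matrix $A$ \emph{$K$-regular} if, for all unit vectors $x,y$ and all $p$,
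\begin{equation}\label{eq:regular}
\begin{split}
\Lp{\|Ax\|_2-1}&\le K\sqrt{p/k},\\
\Lp{\langle y,Ax\rangle}&\le K\sqrt{p/k}.
\end{split}
\end{equation}
A $C$-regular matrix satisfies Theorem~\ref{thm:main}(i), and deleting columns preserves regularity.

For $v\in\R^d$, let $\|v\|_{(p)}$ be the Euclidean norm of its $\min\{p,d\}$ largest coordinates in absolute value, and put
\[|v|_\psi=\inf\Bigl\{\lambda>0:\frac1d\sum_{i=1}^de^{v_i^2/\lambda^2}\le2\Bigr\}.\]
We measure flatness by the norms
\[\phi_q(v)=\min_{v=v'+v''}\max\bigl\{\|v'\|_2/\sqrt q,\ |v''|_\psi\bigr\},\qquad q\ge1.\]
They are invariant under signed permutations, and
\begin{equation}\label{eq:mono}
\phi_q\le\phi_p\le\sqrt{q/p}\,\phi_q\qquad(p\le q).
\end{equation}
Removing the $p$ largest coordinates of $v$ leaves a vector whose entries are at most $\|v\|_{(p)}/\sqrt p$ in absolute value. Since $|\cdot|_\psi\le2\|\cdot\|_\infty$, it follows that
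\begin{equation}\label{eq:top}
\phi_p(v)\le2\|v\|_{(p)}/\sqrt p.
\end{equation}

\subsection{Supporting Results}

We use the inequalities of Hoeffding, Khintchine and Bernstein, and the following facts, all found in \cite{Vershynin}. The unit sphere of $\R^k$ has a $1/2$-net $\mathcal N$ with $|\mathcal N|\le5^k$, and the maximum of a seminorm on the sphere is at most twice its maximum on $\mathcal N$. An $n\times s$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt s+u$ with probability at least $1-2e^{-cu^2}$. If $M$ has zero diagonal and $\xi$ is a vector of independent uniform signs, the Hanson-Wright inequality gives
\[\Lp{\xi^TM\xi}\le C(\sqrt p\,\|M\|_F+p\|M\|).\]

\begin{proposition}[Talagrand's comparison inequality {\cite[Section 8.6]{Vershynin}}]\label{prop:Tal}
Let $T\subset\R^m$ lie in the centered ball of radius $r$. Suppose that $Y_0=0$ and $\|Y_x-Y_y\|_{\Psi_2}\le K\|x-y\|_2$ for $x,y\in T\cup\{0\}$. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,
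\[\sup_{x\in T}|Y_x|\le CK(w(T)+ur).\]
Hence the supremum has $L^p$ norm at most $CK(w(T)+r\sqrt p)$.
\end{proposition}

\begin{lemma}[\cite{JP} and {\cite[Theorem 4]{Hoeffding}}]\label{lem:replace}
Let $X_1,\dots,X_k$ be sampled without replacement from a finite list of real numbers, and let $Y_1,\dots,Y_k$ be sampled from it with replacement. Then $\E\prod_i f_i(X_i)\le\prod_i\E f_i(Y_i)$ for nonnegative nondecreasing functions $f_i$. Also, $\E f(\sum_i X_i)\le\E f(\sum_i Y_i)$ for convex $f:\R\to\R$.
\end{lemma}

The next statement is the key Rademacher estimate of Rudelson and Vershynin, applied to the rows of $\sqrt mH$.

\begin{lemma}[{\cite[Section 3]{RV}}]\label{lem:RV}
For $m$ a power of two and $2\le s\le m$,
\[\E\max_{|S|\le s}\|(HDH)_{S,S}\|\le C\sqrt{s/m}\,\log^2m.\]
\end{lemma}

\begin{lemma}[Lotti and Romani \cite{LR}]\label{lem:LR}
For every $\eta>0$ there is a positive integer $a$ such that an $n\times n^a$ matrix and an $n^a\times n$ matrix can be multiplied with at most $C_\eta n^{a+1+\eta}$ arithmetic operations.
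\end{lemma}

Let $\mathsf M(n,s)$ be the cost of multiplying an $n\times s$ matrix by an $s\times n$ matrix. Cutting the inner index into blocks of length $n^a$, or of length $n$, gives
\begin{equation}\label{eq:MM}
\begin{split}
\mathsf M(n,s)&\le C_\eta(sn^{1+\eta}+n^{a+1+\eta}),\\
\mathsf M(n,s)&\le C_\eta(sn^{\omega-1+\eta}+n^{\omega+\eta}).
\end{split}
\end{equation}

\section{Proofs}

We begin with the RIP matrix and its two multiplication algorithms.

\begin{lemma}\label{lem:Z}
Let $d\ge2$ and $\ell\ge1$. There are an integer $2\le n\le C\sqrt\ell\log^2d$ and an $n^2\times d$ matrix $Z$ with unit columns such that
\[\delta_s(Z)\le\sqrt{s/\ell}\qquad(1\le s\le\ell).\]
The product $Zx$ can be computed in time $\Oh(d\log n+n^{10})$. If $\|x\|_0=s\ge1$, it can also be computed in time $\Oh(sn+\mathsf M(n,s))$.
\end{lemma}

\begin{proof}
Since columns may be deleted, we can assume that $d=2^L$. Index the columns by $\mathbb F_2^L$, and set $n=\lceil C_0\sqrt\ell L^2\rceil$ for a large constant $C_0\ge2$. No constant $C$ in this proof depends on $C_0$.

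\emph{Construction.} By Hoeffding's inequality and a union bound over the nonzero values of $i+j$, there are $N=\Oh(n^4L)$ points $\nu_1,\dots,\nu_N\in\mathbb F_2^L$ for which the unit vectors
\[h_i=N^{-1/2}\bigl((-1)^{\langle i,\nu_a\rangle}\bigr)_{a=1}^N\]
satisfy $|\langle h_i,h_j\rangle|\le1/(2n^2)$ whenever $i\ne j$. Let $G,G'$ be independent $n\times N$ matrices with independent centered Gaussian entries of variance $1/n$. Put $b_i=Gh_i$ and $b_i'=G'h_i$, and let $B,B'$ be the matrices with these columns. Identify $\R^{n^2}$ with the $n\times n$ matrices under the Frobenius inner product. The $i$th column of $Z$ is
\[\frac{b_i(b_i')^T}{\|b_i\|_2\|b_i'\|_2}.\]

\emph{Algorithms.} Store $G$, $G'$, $B$, $B'$ and the normalizing factors, and put $\tilde x_i=x_i/(\|b_i\|_2\|b'_i\|_2)$. If $x$ has support $S$, then
\[Zx=B_S\diag(\tilde x_S)(B_S')^T,\]
which proves the second time bound. On the other hand, $Zx=GY(G')^T$, where
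\[Y_{a,a'}=\frac1N\sum_i\tilde x_i(-1)^{\langle i,\nu_a+\nu_{a'}\rangle}.\]
These $N^2$ Walsh coefficients can be found in time $\Oh(d\log N+N^2)$, as in \cite{AL}. If $d\le N^2$, compute the full transform. Otherwise transform consecutive blocks of length $2^j\in[N^2,2N^2)$, after which each required coefficient is a signed sum of $d/2^j$ known numbers. Multiplying $Y$ by $G$ and $(G')^T$ costs $\Oh(n^9L^2)=\Oh(n^{10})$.

\emph{Comparison with independent columns.} Fix $S$ with $|S|=s\le\ell$, so that $s\le n^2$. The $2n$ rows of $B_S$ and $B_S'$ are independent with covariance $\Gamma/n$, where $\Gamma$ is the Gram matrix of $(h_i)_{i\in S}$. The eigenvalues $\tau_j$ of $\Gamma-I$ satisfy $\sum_j\tau_j^2\le s^2/(4n^4)\le1/4$. Let $\mathbb P_0$ be the law obtained by replacing $\Gamma$ with $I$, and let $f$ be the density of the true law with respect to $\mathbb P_0$. A Gaussian integral gives
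\[\int f^2\,d\mathbb P_0=\prod_j(1-\tau_j^2)^{-n}\le\exp\Bigl(2n\sum_j\tau_j^2\Bigr)\le e^s.\]
By the Cauchy-Schwarz inequality, every event $\mathcal B$ determined by $(B_S,B_S')$ satisfies
\begin{equation}\label{eq:change}
\mathbb P(\mathcal B)\le\bigl(e^s\,\mathbb P_0(\mathcal B)\bigr)^{1/2}.
\end{equation}

Write $X_I=B_I(B_I')^T=\sum_{i\in I}b_i(b_i')^T$. Let $\mathcal B_S$ be the event that at least one of the following conditions fails.
\begin{enumerate}[(a)]
\item If $S=\{i\}$, then $\|b_i\|_2,\|b_i'\|_2\in[1/2,2]$. If $S=\{i,j\}$ with $i\ne j$, then $|\langle b_i',b_j'\rangle|\le C\sqrt{L/n}$.
\item $\|B_S\|$ and $\|B_S'\|$ are at most $C(1+\sqrt{sL/n})$.
\item For each ordered partition $(I,J)$ of $S$,
\[|\langle X_I,X_J\rangle|\le C\sqrt{sL/n}\,\|X_IB_J'\|_F.\]
\end{enumerate}
For sufficiently large $C$ and $C_0$ we have $\mathbb P_0(\mathcal B_S)\le(8d)^{-2s}$. For (a) this follows from Bernstein's inequality and $n\ge C_0L$, and for (b) from the Gaussian norm bound. For (c), condition on $B_I$ and $B_S'$. Under $\mathbb P_0$, the variable $\langle X_I,X_J\rangle=\langle X_IB_J',B_J\rangle$ is then a centered Gaussian of variance $\|X_IB_J'\|_F^2/n$, and there are only $2^s$ partitions. Now \eqref{eq:change} gives
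\[\sum_{1\le|S|\le\ell}\mathbb P(\mathcal B_S)\le\sum_{s\ge1}(\sqrt e/8)^s<1.\]
Fix $G,G'$ for which none of these events occurs.

\emph{Restricted isometry.} Let $E_{ij}=\langle b_i,b_j\rangle\langle b_i',b_j'\rangle$ for $i\ne j$, and let $E_{ii}=0$. By (a), $Z^TZ-I=\Delta E\Delta$ with $\Delta$ diagonal and $\|\Delta\|\le4$. It therefore suffices to prove
\begin{equation}\label{eq:induct}
\|E_{S,S}\|\le\tfrac1{16}\sqrt{s/\ell}\qquad(|S|=s\le\ell).
\end{equation}
We use induction on $s$, the case $s=1$ being trivial. Let $I,J\subset S$ be disjoint and nonempty, with $|I|\le|J|$. We claim that
\[\|X_IB_J'\|_F\le C\sqrt{|I||J|L/n}.\]
If $|J|\le n/L$, bound the left side by $\|B_I\|\,\|(B_I')^TB_J'\|_F$ and use (a) and (b). If $|J|>n/L$, bound it by $\|X_I\|_F\|B_J'\|$. Here $\|B_J'\|\le C\sqrt{|J|L/n}$ by (b), while (a) and the induction hypothesis give
\[\|X_I\|_F^2\le16|I|+\mathbf 1_I^TE\mathbf 1_I\le17|I|.\]
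This proves the claim. Applying (c) to $I\cup J$, we get
\begin{equation}\label{eq:flat}
|\mathbf 1_I^TE\mathbf 1_J|\le\theta\sqrt{|I||J|},\qquad\theta=CL\sqrt s/n.
\end{equation}
By symmetry, \eqref{eq:flat} holds for all disjoint $I,J\subset S$.

We pass from indicators to general vectors by the flat RIP argument of \cite{BDFKK}. A nonnegative vector $u$ supported on $S$ equals $\int_0^\infty\mathbf 1_{\{u>t\}}\,dt$. If $\|u\|_2\le1$ and $u^*$ is its decreasing rearrangement, then
\begin{align*}
\int_0^\infty|\{u>t\}|^{1/2}\,dt&=\sum_{j\le s}u_j^*\bigl(\sqrt j-\sqrt{j-1}\bigr)\\
&\le\sqrt{\ln(es)}.
\end{align*}
Thus $|u^TEv|\le\theta\ln(es)$ for two such vectors with disjoint supports. Let $x$ be a unit vector supported on $S$, and let $I$ be a uniformly random subset of $S$. As $E$ has zero diagonal, $x^TEx=4\E\,x_I^TEx_{S\setminus I}$. Separating positive and negative parts yields
\[\|E_{S,S}\|\le16\,\theta\ln(es)\le CL^2\sqrt s/n.\]
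For large $C_0$ this implies \eqref{eq:induct}.
\end{proof}

Random column signs turn the RIP into concentration for bounded distortions. The next lemma is the theorem of Krahmer and Ward \cite{KW} in moment form, and we recall their argument.

\begin{lemma}\label{lem:KW}
If $Z$ has unit columns and $\|x\|_2=1$, then
\[\Lp{\|ZDx\|_2-1}\le C\delta_{2p}(Z).\]
\end{lemma}

\begin{proof}
Put $\delta=\delta_{2p}(Z)$ and $D=\diag(\xi)$. It is enough to estimate $\|ZDx\|_2^2-1=\xi^TM\xi$, where $M=\diag(x)(Z^TZ-I)\diag(x)$. Sort the coordinates of $x$ by decreasing absolute value and cut them into blocks $x^{(1)},x^{(2)},\dots$ of length $p$, the last possibly shorter. The numbers $\alpha_j=\|x^{(j)}\|_\infty$ satisfy $\sum_{j\ge2}\alpha_j^2\le1/p$, and every block of $Z^TZ-I$ has norm at most $\delta$.

The $(1,1)$ block contributes at most $\delta$. Given the signs of the first block, the other terms involving that block form a Rademacher sum whose coefficient vector has norm at most $2\delta/\sqrt p$. The remaining matrix $M'$ has zero diagonal and blocks of norm at most $\delta\alpha_i\alpha_j$. Hence $\|M'\|\le\delta/p$ and $\|M'\|_F\le\delta/\sqrt p$. The Khintchine and Hanson-Wright inequalities finish the proof.
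\end{proof}

Large distortions will be controlled through the norms $\phi_p$. We first show how a signed permutation acts on a flat vector, and then that sub-Gaussian vectors have flat images. Let $R$ denote restriction to the first $k$ coordinates.

\begin{lemma}\label{lem:perm}
Let $v\in\R^m$.
\begin{enumerate}[(a)]
\item The vector $\Sigma v$ is $C|v|_\psi$-sub-Gaussian, and for unit $x$,
\[\Lp{\langle v,\Sigma x\rangle}\le C\sqrt p\,\phi_p(v).\]
\item If $\|v\|_2=\sqrt m$, $k\le m$ and $p\le3k$, then
\[\Lp{\|R\Sigma v\|_2-\sqrt k}\le C\sqrt p\,(1+\phi_p(v)^2).\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be a uniform permutation. Averaging over the signs and using Lemma~\ref{lem:replace}, we find for real $t$ that
\begin{align*}
\E e^{t\langle v,\Sigma x\rangle}&=\E\prod_i\cosh\bigl(|tx_i|\,|v_{\pi(i)}|\bigr)\\
&\le\prod_i\E\cosh(tx_iv_{\pi(i)})\le e^{Ct^2|v|_\psi^2}.
\end{align*}
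The last step holds because a uniformly chosen coordinate of $v$ with a random sign is centered and has sub-Gaussian norm $|v|_\psi$. As $\Sigma^T$ and $\Sigma$ have the same law, the first assertion follows. Now put $\lambda=\phi_p(v)$ and write $v=v'+v''$ with $\|v'\|_2\le\lambda\sqrt p$ and $|v''|_\psi\le\lambda$. The Cauchy-Schwarz inequality for $v'$ and the first assertion for $v''$ complete (a).

For (b), let $a=\|v''\|_2/\sqrt m$ and $W=\|R\Sigma v''\|_2^2$. Then $|a-1|\le\lambda\sqrt{p/k}\le2\lambda$, and
\[\bigl|\|R\Sigma v\|_2-\sqrt k\bigr|\le\lambda\sqrt p+\frac{|W-ka^2|}{\sqrt k}+\sqrt k\,|a^2-1|.\]
The last term is at most $\lambda\sqrt p\,(2+2\lambda)$. Lemma~\ref{lem:replace} and Bernstein's inequality give $\|W-ka^2\|_{L^p}\le C\lambda^2(\sqrt{pk}+p)$, which suffices since $p\le3k$.
\end{proof}

\begin{lemma}\label{lem:image}
Let $z$ be $K$-sub-Gaussian, and let $M$ be a fixed matrix whose rows have Euclidean norm at most $1$. For all $p$ and all $q\ge1$,
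\[\Lp{\phi_q(Mz)}\le CK\Bigl(1+\sqrt p\max_{\|u\|_2=1}\phi_q(Mu)\Bigr).\]
\end{lemma}

\begin{proof}
By duality, $\phi_q(Mz)=\sup_{x\in T}\langle z,x\rangle$ for a set $T$ whose radius is the displayed maximum. In view of Proposition~\ref{prop:Tal}, it suffices to bound $w(T)\le\E|Mg|_\psi$ by a constant. Let $Y\ge1$ be the average over $i$ of $\exp((Mg)_i^2/4)$, so that $\E Y\le\sqrt2$. By Jensen's inequality, the average of $\exp((Mg)_i^2/(4Y))$ is at most $Y^{1/Y}\le2$. Therefore $|Mg|_\psi\le2\sqrt Y$.
\end{proof}

We can now state the step that extends concentration to all distortions. It uses moments only up to order $3k$, and it requires no bound on the operator norm.

\begin{lemma}\label{lem:upgrade}
Let $A_0$ be a random $k\times d$ matrix and let $K\ge1$. Suppose that for all unit vectors $x,y$ and all $p\le3k$,
\begin{align}
\Lp{\|A_0x\|_2-1}&\le K\sqrt{p/k},\label{eq:h1}\\
\Lp{\phi_p(\sqrt kA_0^Ty)}&\le K.\label{eq:h2}
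\end{align}
Then there is an event $\mathcal E$ of probability at least $1-e^{-k}$ with the following property. If $A_1$ has the law of $A_0$ conditioned on $\mathcal E$, and $\Sigma$ is independent of $A_1$, then $A=A_1\Sigma$ is $CK$-regular.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\R^k$ with $|\mathcal N|\le5^k$. Let $\mathcal E$ be the event that $\phi_{3k}(\sqrt kA_0^Ty)\le eK$ for every $y\in\mathcal N$. By \eqref{eq:h2} and Markov's inequality, it fails with probability at most $5^ke^{-3k}\le e^{-k}$. Conditioning on $\mathcal E$ thus increases $L^p$ norms by a factor of at most $2$.

For all unit $y$ and \emph{all} $p$ we now have
\[\Lp{\phi_p(\sqrt kA_1^Ty)}\le2eK.\]
For $p\le3k$ this follows from \eqref{eq:h2}. For $p>3k$ the bound holds almost surely, by the net property and $\phi_p\le\phi_{3k}$. Applying Lemma~\ref{lem:perm}(a) with $A_1$ fixed gives the second inequality in \eqref{eq:regular}, with constant $CK$.

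The first inequality follows for $p\le3k$ from \eqref{eq:h1}, applied to $\Sigma x$. For $p>3k$ we have $1\le\sqrt{p/k}$ and
\begin{align*}
\Lp{\|Ax\|_2}&\le2\cdot5^{k/p}\max_{y\in\mathcal N}\Lp{\langle y,Ax\rangle}\\
&\le CK\sqrt{p/k}.\qedhere
\end{align*}
\end{proof}

It remains to construct the factor $F$. We first flatten a vector up to an error that is too large by a power of $\log m$. Flattening that error a second time removes the loss.

\begin{lemma}\label{lem:flatten}
Let $m\ge4$ be a power of two. There is a random orthogonal $m\times m$ matrix $U$ such that $U$ and $U^T$ can be applied in time $\Oh(m\log m)$ and, for unit $x$ and $p\le m$,
\[\Lp{\phi_p(\sqrt m\,Ux)}\le C\bigl(1+\sqrt{p/m}\,\log^7m\bigr).\]
\end{lemma}

\begin{proof}
Multiply the estimate of Lemma~\ref{lem:RV} by $\sqrt{m/s}$ and sum over $s=2,4,\dots,m$. This shows that some realization $V$ of $HDH$ satisfies, for every $p\le m$,
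\[\max_{|S|,|T|\le p}\|V_{S,T}\|\le\theta_p:=C\sqrt{p/m}\,\log^3m.\]
Fix this symmetric orthogonal matrix. Let $Q=HD_2VD_1$, and put $U=Q_1\Sigma Q_2$, where $Q_1,Q_2$ are copies of $Q$ and the three factors are independent.

First consider $w=VD_1x$. If $y$ is a $p$-sparse unit vector, then $\|Vy\|_{(p)}\le\theta_p$. Treating the $p$ largest coordinates of $Vy$ by the Cauchy-Schwarz inequality and the others by Khintchine's inequality, we get
\[\Lp[r]{\langle y,w\rangle}=\Lp[r]{\langle Vy,D_1x\rangle}\le\theta_p\bigl(1+C\sqrt{r/p}\bigr).\]
By the net property, $\|w\|_{(p)}$ is at most twice the maximum of $|\langle y,w\rangle|$ over at most $(5m)^p$ such vectors $y$. Taking $r=p\lceil\log(5m)\rceil$ gives
\begin{equation}\label{eq:w}
\Lp{\|w\|_{(p)}}\le C\sqrt{q/m},\qquad q:=p\log^7m.
\end{equation}

Next fix $D_1$ and write $w=w'+w''$, where $w'$ retains the $p$ largest coordinates. We have
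\[\phi_q(\sqrt mHD_2w')\le\sqrt{m/q}\,\|w\|_{(p)}.\]
Also $\sqrt mHD_2w''=M\xi$, where $D_2=\diag(\xi)$ and $M=\sqrt mH\diag(w'')$. The rows of $M$ have norm at most $1$, and $\|M\|\le\sqrt{m/p}\,\|w\|_{(p)}$. Lemma~\ref{lem:image} bounds the conditional $L^p$ norm of $\phi_q(M\xi)$ by $C(1+\sqrt{m/q}\,\|w\|_{(p)})$. Together with \eqref{eq:w}, this proves that
\begin{equation}\label{eq:Q}
\Lp{\phi_q(\sqrt m\,Qx)}\le C\quad\text{for every unit }x.
\end{equation}

Finally fix $Q_2$, put $\lambda=\phi_q(\sqrt m\,Q_2x)$, and write $\sqrt m\,Q_2x=v'+v''$ with $\|v'\|_2\le\lambda\sqrt q$ and $|v''|_\psi\le\lambda$. The vector $\Sigma v''$ is $C\lambda$-sub-Gaussian. Conditioning on $Q_1$ and using Lemma~\ref{lem:image} with $M=Q_1$, we obtain $\|\phi_p(Q_1\Sigma v'')\|_{L^p}\le C\lambda$. Conditioning on $\Sigma$ instead, and using \eqref{eq:mono} and \eqref{eq:Q}, we obtain
\begin{align*}
\Lp{\phi_p(Q_1\Sigma v')}&\le C\sqrt{q/p}\,\|v'\|_2/\sqrt m\\
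&\le C\lambda\sqrt{p/m}\,\log^7m.
\end{align*}
Add these bounds and integrate over $Q_2$, noting that $\|\lambda\|_{L^p}\le C$ by \eqref{eq:Q}.
\end{proof}

\begin{proposition}\label{prop:F}
For all $k\ge2$ and $d\ge1$ there is a $C$-regular $k\times d$ matrix $F$ that can be applied in time $\Oh(m\log m)$, where $m=\Oh(d+k\log^{14}k)$.
\end{proposition}

\begin{proof}
Choose a power of two $m$ of the stated order with $m\ge\max\{4,d\}$ and $m\ge k\log^{14}m$. It is enough to construct a matrix with $m$ columns. Let $U_1,U_2$ be independent copies of the matrix of Lemma~\ref{lem:flatten}, and set
\[A_0=\sqrt{m/k}\;R\,\Sigma_0U_1U_2^T.\]
For moment orders up to $6k\le m$, the bound in that lemma is a universal constant.

Let $p\le3k$. The vector $\sqrt kA_0^Ty$ is $\sqrt m\,U_2$ applied to an independent unit vector, so \eqref{eq:h2} holds with $K=C$. Similarly, $v=\sqrt m\,U_1U_2^Tx$ satisfies
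\[\Lp[2p]{\phi_p(v)}\le\sqrt2\,\Lp[2p]{\phi_{2p}(v)}\le C.\]
Lemma~\ref{lem:perm}(b), applied with $v$ fixed, now gives \eqref{eq:h1}. The proposition follows from Lemma~\ref{lem:upgrade}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $Z$ from Lemma~\ref{lem:Z} with $\ell=6k$, so that $n^2=\Oh(\kappa)$. Let $F$ be the $k\times n^2$ matrix of Proposition~\ref{prop:F}, and put $A_0=FZD$ with $D$ independent of $F$. We check the hypotheses of Lemma~\ref{lem:upgrade} for $p\le3k$.

Let $v=ZDx$. By Lemma~\ref{lem:KW}, $\Lp{\|v\|_2-1}\le C\sqrt{p/k}$, and in particular $\Lp{\|v\|_2}\le C$. Conditioning on $D$, we get
\[\Lp{\|Fv\|_2-\|v\|_2}\le C\sqrt{p/k}\,\Lp{\|v\|_2}.\]
These estimates prove \eqref{eq:h1}.

The vector $z=\sqrt kF^Ty$ is $C$-sub-Gaussian by \eqref{eq:regular}, and $\phi_p(\sqrt kA_0^Ty)=\phi_p(Z^Tz)$. The rows of $Z^T$ are unit vectors. Since $\delta_p(Z)\le1$, every unit $u$ satisfies $\|Z^Tu\|_{(p)}\le\sqrt2$, and hence $\phi_p(Z^Tu)\le C/\sqrt p$ by \eqref{eq:top}. Lemma~\ref{lem:image} gives \eqref{eq:h2}.

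Lemma~\ref{lem:upgrade} therefore produces a $C$-regular matrix $A$, each realization of which has the form $FZD\Sigma$. The factor $D\Sigma$ costs $\Oh(\|x\|_0)$ and preserves the number of nonzero entries. The factor $F$ costs $\Oh(\kappa\log^{15}\kappa)$. The three claimed running times now follow from the two algorithms of Lemma~\ref{lem:Z} and from \eqref{eq:MM}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $k>\log d$, so that $\kappa\le k^5$. If $d\ge\kappa^5$, use the matrix of Theorem~\ref{thm:sparse}, for which $d\log\kappa+\kappa^5=\Oh(d\log k)$. If $d<\kappa^5$, use the $k\times d$ matrix of Proposition~\ref{prop:F}. Here $\log m=\Oh(\log k)$, which gives (ii). The total time is also $\Oh(\kappa^6)$, which gives (iii).

If $k\le\log d$, let $A$ have independent uniform entries $\pm k^{-1/2}$. Property (i) is then standard \cite[Theorem 3.1.1]{Vershynin}, and direct multiplication gives (iii) because $k\le\sqrt\kappa$. For (ii) we use the mailman algorithm \cite{LZ}. First add up the coordinates of $x$ that correspond to equal columns of $A$. What remains is a multiplication by the $k\times2^k$ matrix of all sign vectors. Computing one row and merging the columns that differ only in that row halves the problem. The total cost is $\Oh(d+2^k)=\Oh(d)$.
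\end{proof}

\section{Proof of Theorem~\ref{thm:sets}}

We deduce sub-Gaussian increments from property (i) alone, following the argument that Schechtman \cite{Schechtman} and Liaw, Mehrabian, Plan and Vershynin \cite{LMPV} gave for matrices with independent rows.

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Put $Y_x=\|Ax\|_2-\|x\|_2$. Let $x\ne\pm y$ be unit vectors, and write $x-y=ru$ and $x+y=r'v$, where $u,v$ are orthonormal and $0<r,r'\le2$. We claim that for all $t>0$,
\begin{equation}\label{eq:incr}
\prob{|Y_x-Y_y|>tr}\le6e^{-ckt^2}.
\end{equation}
Suppose that $t>2$. Since $|Y_x-Y_y|\le r\|Au\|_2$, the event in \eqref{eq:incr} forces $Y_u>t/2$, and (i) applies.

For $t\le2$, let $z_\pm=(u\pm v)/\sqrt2$. Then
\[\|Ax\|_2^2-\|Ay\|_2^2=\frac{rr'}2\bigl(\|Az_+\|_2^2-\|Az_-\|_2^2\bigr).\]
By (i), the numbers $|Y_x|$, $|Y_{z_+}|$ and $|Y_{z_-}|$ are all at most $t/10$, except with probability $6e^{-ckt^2}$. In that case the right side is at most $0.48\,tr$ in absolute value, while $\|Ax\|_2+\|Ay\|_2\ge0.8$. Dividing gives $|Y_x-Y_y|\le tr$, which proves \eqref{eq:incr}.

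We conclude that $\|Y_x-Y_y\|_{\Psi_2}\le Ck^{-1/2}\|x-y\|_2$ on $S\cup\{0\}$. Indeed, the case $x=\pm y$ is trivial, and the case $y=0$ is (i). By Proposition~\ref{prop:Tal}, with probability at least $1-\delta$,
\[\sup_{x\in S}|\|Ax\|_2-1|\le\frac{C}{\sqrt k}\Bigl(w(S)+\sqrt{\ln(2/\delta)}\Bigr).\]
The assumption on $k$ makes this at most $\varepsilon$.
\end{proof}

\end{document}
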